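# The price of balance and forgetting in uplift boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sołtys and Jaroszewicz asked three things of an uplift boosting algorithm: equal total weights of the treatment and control groups, forgetting of the last ensemble member, and fast decrease of the training error. We determine the trade-off between these requirements up to constant factors.

We consider weighted votes and worst-case weak learners whose models are imperfect, but have edge at least γ, in each group. Suppose the ratio of the group weights is at most R and the last model retains an edge of absolute value at most η. For small γ and ε, the optimal number of iterations for reaching training error ε is
$$\Theta\left(\frac{\log(1/\varepsilon)}{\gamma^2\min\{1,R(\gamma+\eta)\}}\right).$$
Balance and forgetting are thus free separately, but together they raise the classical $\gamma^{-2}$ to $\gamma^{-3}$. The lower bound allows arbitrary reweighting within these constraints and votes chosen in hindsight. A simple algorithm attains it. If the last model must be forgotten within each of three groups, no number of iterations depending only on γ and ε suffices.

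## 1 Introduction

An uplift model decides who should be subject to an action, such as a therapy or a marketing offer. It is learned from a treatment group and a control group, so a boosting algorithm has two sets of record weights to maintain.

Sołtys and Jaroszewicz [13] proposed two conditions on these weights. *Balance* gives both groups the same total weight, so that the base learner cannot neglect either. *Forgetting* makes the error of the latest model equal to one half, which encourages a diverse ensemble. With either condition they obtained AdaBoost's rate of convergence. Within their family of algorithms, the two conditions together determine the weight update, and the resulting error bound can increase.

This leaves open whether the conflict belongs to that family or to the conditions themselves. We show that it belongs to the conditions, and we measure it. For weighted votes and the weak learners defined below, every balanced and forgetting algorithm needs $\Omega(\gamma^{-3}\log(1/\varepsilon))$ iterations in the worst case, and one such algorithm needs no more. Relaxing balance by a constant factor does not change the order. An algorithm which forgets exactly recovers AdaBoost's rate only if one group is allowed to outweigh the other by a factor of order $1/\gamma$.

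The rest of this section fixes the notation, discusses earlier work and collects the facts about AdaBoost that we need.

### 1.1 Notation and assumptions

Superscripts $T$ and $C$ refer to the two groups, and $g$ to either of them. Record $i$ has features $x_i$ and an outcome $y_i\in\{0,1\}$. As in [7, 13], put $z_i=2y_i-1$ in the treatment group and $z_i=1-2y_i$ in the control group. A model $h$ with values in $\{0,1\}$ is described by the vector
$$u(i)=z_i\,(2h(x_i)-1),$$
and it misclassifies record $i$ when $u(i)=-1$. Its *edge* under a distribution $W$ on the records is $W[u]=\sum_iW(i)u(i)$, which is one minus twice its weighted error. We write $W^g$ for $W$ conditioned on group $g$.

A **γ-weak learner** is a procedure which, given $W$, returns a model such that, in each group $g$,

* $W^g[u]\ge\gamma$, and
* at least one record is misclassified.

For positive weights this says that both group errors lie in $(0,\frac{1-\gamma}2]$. It is the quantitative form of the test in Algorithm 1 of [13], which accepts a model only if both errors lie in $(0,\frac12)$. The learner may be randomized and may remember earlier calls.

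A **weighted vote** of $h_1,\dots,h_M$ predicts 1 exactly when $\alpha_0+\sum_m\alpha_m(2h_m(x)-1)\ge0$. The coefficients are arbitrary real numbers. Its training error $\epsilon_f$ is the average, over the groups, of the fraction of records it misclassifies.

### 1.2 Related work

The closest work is [13]. For a γ-weak learner, its analysis gives the error bound $(1-\gamma^2)^{M/2}$ for uplift AdaBoost, which forgets, and for balanced uplift boosting, which is balanced. It proves no lower bound on the error. For classification, forgetting was studied as a constraint on the weights by Kivinen and Warmuth [9].

Freund [5] showed that unconstrained boosting needs $\Omega(\gamma^{-2}\log(1/\varepsilon))$ iterations; see also Klein and Young [10]. Alon et al. [1] proved lower bounds for weighted votes over classes of bounded VC dimension. Lower bounds for parallel boosting appear in [8, 11]. From this literature we borrow weak learners built from biased coins [12, Chapter 13] and the separate treatment of heavily weighted records. Independent coins with bias at least γ cannot give more than $\gamma^{-2}$. Our coins form Markov chains, and the chains of the two groups are arranged to cancel.

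Asiaee and Aryan [2] keep AdaBoost's weights internally and show the learner their projection onto a set of fairness constraints. Our algorithm uses the same separation of two weight vectors. Their guarantee requires the two vectors to be close, relative to the edge, in every iteration. In our setting they can be far apart, and we show instead that progress cannot be postponed for long. Bressan et al. [3] also study learners with two error rates, namely false positives and false negatives, but do not constrain the booster's weights.

### 1.3 Properties of AdaBoost

Let $P_1$ give equal mass to the groups and be uniform within each. Given any models $u_1,u_2,\dots$, each with both correct and incorrect records in every group, define
$$e_m=P_m[u_m],\qquad \alpha_m=\tfrac12\ln\frac{1+e_m}{1-e_m},\qquad P_{m+1}(i)=P_m(i)\,\frac{1-e_mu_m(i)}{1-e_m^2}.\tag{1}$$
This is AdaBoost's update [6]. Whatever the signs of the $e_m$, we have $P_{m+1}[u_m]=0$, and the vote with these coefficients and $\alpha_0=0$ satisfies
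$$\epsilon_f\le\prod_{m=1}^M\sqrt{1-e_m^2}\le\exp\Big(-\tfrac12\sum_{m=1}^M e_m^2\Big).\tag{2}$$

**Effect on one group.** Let $x=P_m^g[u_m]$. The update multiplies the mass of group $g$ by $(1-e_mx)/(1-e_m^2)$, and
$$P_{m+1}^g[u_m]=\frac{x-e_m}{1-e_mx}=x-\kappa e_m,\qquad \kappa=\frac{1-x^2}{1-e_mx}\in[0,2].\tag{3}$$

**Tilting.** Let $Q[u]=a$, and suppose $|a|,|s|<1$. To *tilt* $Q$ to edge $s$ is to replace it with $Q_s(i)=Q(i)\frac{1+su(i)}{1+au(i)}$. This is a distribution with $Q_s[u]=s$ and $\|Q_s-Q\|_1=|a-s|$. Hence, for every model $u'$,
$$Q[u']\ge Q_s[u']-|a-s|.\tag{4}$$

## 2 Boosting under balance and forgetting

In this section we define the class of algorithms under study, state the lower bound, and construct the weak learner which forces it.

### 2.1 A general uplift booster

In iteration $m$ a booster passes a distribution $W_m$, with group masses $p_m^T$ and $p_m^C$, to the learner and receives a model $u_m$. For $R\ge1$ and $\eta\ge0$ we call it an **$(R,\eta)$-booster** if it always satisfies
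$$\frac1R\le\frac{p_m^T}{p_m^C}\le R\quad(m\ge1),\qquad\qquad \big|W_m[u_{m-1}]\big|\le\eta\quad(m\ge2).\tag{5}$$
Nothing else is assumed about how the weights are chosen. Balance and forgetting in the sense of [13] correspond to $R=1$ and $\eta=0$. The ratio bounded by $R$ is the measure of imbalance used in the experiments of that paper. Throughout, put
$$\Delta=\min\{1,R(\gamma+\eta)\}.$$

### 2.2 A lower bound on the training error

Let $\mathcal D_n$ be a dataset with distinct feature vectors in which every group has $n$ records with $z_i=1$ and $n$ with $z_i=-1$. Below, $K$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $0<\gamma\le1/80$, $R\ge1$, $\eta\ge0$ and $M\ge1$. Put*
$$q=10^{-9}\exp(-4000\,\gamma^2\Delta M)$$
*and let $n\ge K(M/(\gamma q))^2$. There is a γ-weak learner on $\mathcal D_n$ such that, for every $(R,\eta)$-booster, with probability at least $9/10$ every weighted vote of the first $M$ models has $\epsilon_f\ge q$.*

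The idea is easiest to see when $R=1$, $\eta=0$ and the last model is forgotten in each group. That model and its negation then both have edge zero on the new treatment weights. Either becomes acceptable there after a fraction of order γ of its mistakes is corrected. The learner can therefore negate one good model and repair it slowly, staying wrong on most treatment records for about $1/\gamma$ iterations. Meanwhile it gives only an edge of order γ on the control records.

We tune these quantities so that each model's mean control edge is $-8\gamma$ times its mean treatment edge. If this relation always held, no linear combination could have a positive mean in both groups. The learner has to violate it, by $O(\gamma)$, only about once in $1/\gamma$ iterations. Each violation adds $O(\gamma^2)$ to the error exponent.

### 2.3 Two lemmas

A *move* assigns to each group a function $\varphi^g:\{-1,1\}\to[-1,1]$. It prescribes the mean of $u_m(i)$ given $u_{m-1}(i)$. A *strategy* chooses the move $\varphi_m$ from $W_m$ and the earlier history. The first move consists of constant functions, and we set $u_0\equiv1$. A strategy is *safe* for a class of boosters if, against these boosters and whatever the earlier models were,
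$$\sum_iW_m^g(i)\,\varphi_m^g(u_{m-1}(i))\ge2\gamma\qquad\text{for all }m\text{ and }g.\tag{6}$$

A *schedule* is a fixed sequence of $M$ moves. For each group it defines a Markov chain $v^g\in\{-1,1\}^M$ by
$$\mathbb E[v_m^g\mid v_1^g,\dots,v_{m-1}^g]=\varphi_m^g(v_{m-1}^g).$$
The first lemma passes from these chains to a finite dataset and an adaptive booster.

**Lemma 1.** *Let there be two or three groups and let $0<\gamma\le1/80$. Suppose a safe strategy only produces schedules from a set of size at most $4^M$. Suppose that for each of these schedules and each unit vector $\alpha\in\mathbb R^M$, some group satisfies*
$$\Pr(\alpha\cdot v^g<0)\ge10q>0.$$
*If $n\ge K(M/(\gamma q))^2$, then there is a γ-weak learner on $\mathcal D_n$ such that, for every booster in the class, with probability at least $9/10$ all weighted votes of the first $M$ models have $\epsilon_f\ge q$.*

The second lemma says that a linear combination cannot remove the noise from a rapidly mixing chain.

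**Lemma 2.** *Let $v$ be a chain with $\varphi_m(x)=c_m+\rho_mx$, where $\rho_1=0$, $|\rho_m|\le3/4$ and $|\varphi_m(\pm1)|\le4/5$. For every unit vector $\alpha$,*
$$\Pr\Big(\alpha\cdot(v-\mathbb Ev)\le-\tfrac1{140}\Big)\ge\tfrac1{6400}.$$

Appendices A and B contain the proofs.

### 2.4 The weak learner

*Proof of Theorem 1.* Put
$$\theta=18R(\gamma+\eta),\qquad J=\lfloor1/(6\theta)\rfloor.$$
The strategy divides the iterations into blocks. A block consists of a *restart* followed by at most $J$ *drifts*. Let $j_m\in\{0,\dots,J\}$ be the position of iteration $m$ in its block, and define
$$a_m=\begin{cases}\frac12&j_m=0,\\[2pt] 1-\frac32(1-\theta)^{j_m}&j_m\ge1,\end{cases}\qquad\qquad b_m=-8\gamma a_m.\tag{7}$$
At a restart, $b_m=-4\gamma$. Drifts occur only if $\theta\le1/6$, and then $(1-\theta)^{j_m}\ge1-J\theta\ge5/6$. So at a drift $a_m\in[-\frac12,-\frac14]$ and $b_m\in[2\gamma,4\gamma]$.

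Write $s^g=W_m^g[u_{m-1}]$. In iteration $m$ the strategy uses the first of the following rules that applies.

1. **Paid restart**, if $m=1$ or $j_{m-1}=J$:
$$\varphi_m^T=\tfrac12,\qquad\varphi_m^C=2\gamma.$$
2. **Free restart**, if $|s^C|\ge16\gamma$:
$$\varphi_m^T=\tfrac12,\qquad\varphi_m^C(x)=-4\gamma+\tfrac12\operatorname{sgn}(s^C)\,(x-b_{m-1}).$$
3. **Drift**, with $j_m=j_{m-1}+1$:
$$\varphi_m^T(x)=\begin{cases}\theta-(1-\theta)x&j_m=1,\\ \theta+(1-\theta)x&j_m\ge2,\end{cases}\qquad\varphi_m^C=b_m.$$

The sequence of rules and signs determines the schedule, so there are at most $4^M$ schedules.

*Safety.* Every constant function above is at least $2\gamma$. At a free restart, the left side of (6) for the control group is at least
$$-4\gamma+\tfrac12|s^C|-\tfrac12|b_{m-1}|\ge-4\gamma+8\gamma-2\gamma=2\gamma.$$
At a drift we have $|s^C|<16\gamma$, and (5) gives $|p_m^Ts^T+p_m^Cs^C|\le\eta$. Hence
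$$|s^T|\le(1+R)\eta+16R\gamma\le\theta-2\gamma.$$
The left side of (6) for the treatment group is thus at least $\theta-|s^T|\ge2\gamma$.

Now fix a schedule and a unit vector $\alpha$. Put $A=\sum_m\alpha_ma_m$ and $B=\sum_m\alpha_mb_m=-8\gamma A$. We check the remaining hypothesis of Lemma 1.

*Case 1: $B\ge1/140$.* Then $A\le-1/(1120\gamma)$. By induction $\mathbb Ev_m^T=a_m$, so $\alpha\cdot v^T$ has mean $A$. The blocks of $v^T$ are independent and have length at most $J+1$. The Cauchy–Schwarz inequality within each block gives
$$\operatorname{Var}(\alpha\cdot v^T)\le J+1\le1/\gamma.$$
By Cantelli's inequality,
$$\Pr(\alpha\cdot v^T<0)\ge\frac{A^2}{A^2+1/\gamma}\ge\frac1{1+1120^2\gamma}\ge\frac1{15681}\ge10q.$$

*Case 2: $B<1/140$.* Let $\tilde v$ be the control chain with the constant $2\gamma$ replaced by $-4\gamma$ at all paid restarts. By induction $\mathbb E\tilde v_m=b_m$ for every $m$. The transition functions of $\tilde v$ have slopes of absolute value at most $\frac12$ and are bounded by $\frac12+6\gamma\le\frac45$. Lemma 2 therefore gives
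$$\Pr(\alpha\cdot\tilde v<0)\ge1/6400.$$

Let $I$ be the set of paid restarts. Each one except the first follows a block of length $J+1$. Since $1/(J+1)\le\min\{1,6\theta\}\le108\Delta$, we have $|I|\le1+108\Delta M$.

The density of the law of $\tilde v$ with respect to that of $v^C$ is
$$\Lambda(v)=\prod_{m\in I}\frac{1-4\gamma v_m}{1+2\gamma v_m}.$$
The coordinates $v_m^C$, $m\in I$, are independent, so
$$\mathbb E\,\Lambda(v^C)^2=\Big(1+\frac{36\gamma^2}{1-4\gamma^2}\Big)^{|I|}\le\exp(37\gamma^2|I|).$$
By the Cauchy–Schwarz inequality,
$$\Pr(\alpha\cdot v^C<0)\ge\frac{\Pr(\alpha\cdot\tilde v<0)^2}{\mathbb E\,\Lambda(v^C)^2}\ge\frac{\exp\big(-37\gamma^2(1+108\Delta M)\big)}{6400^2}\ge10q.$$

The theorem follows from Lemma 1. ∎

## 3 Uplift boosting algorithms

We now give an algorithm that matches Theorem 1 for all $R$ and $\eta$. We then consider a stronger form of forgetting.

### 3.1 Tilted uplift AdaBoost

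The algorithm maintains AdaBoost's weights $P_m$ and derives the learner's weights $W_m$ from them. The second weight vector places it outside the family considered in [13]. It leaves the distribution within the heavier group unchanged and tilts the lighter group just enough to satisfy (5). It does not need to know γ.

> **Algorithm 1.** Input: $R$, $\eta$, $M$. For $m=1,\dots,M$:
>
> 1. If $m=1$, set $W_1=P_1$ and go to step 5.
> 2. Let $\lambda\le\mu$ be the masses of the two groups under $P_m$, and call the groups *light* and *heavy*. Let $a$ and $b$ be the edges of $u_{m-1}$ under $P_m$ within the light and heavy group, respectively.
> 3. Within the heavy group, use the conditional distribution of $P_m$. Within the light group, tilt it so that $u_{m-1}$ has edge
> $$s=\operatorname{sgn}(a)\min\{|a|,\;R|b|+(1+R)\eta\}.$$
> 4. Form $W_m$ by giving the light and heavy groups masses in the ratio $1:\min\{R,\mu/\lambda\}$.
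> 5. Obtain $u_m$ from the learner on $W_m$. Compute $e_m$, $\alpha_m$ and $P_{m+1}$ by (1).
>
> Output the vote with coefficients $\alpha_1,\dots,\alpha_M$ and $\alpha_0=0$.

**Theorem 2.** *With any γ-weak learner, $0<\gamma<1$, Algorithm 1 satisfies (5), and*
$$\epsilon_f\le\prod_{m=1}^M\sqrt{1-e_m^2}\le\exp\Big(-\frac{\gamma^2}8\Big\lfloor\frac{\Delta M}3\Big\rfloor\Big).$$

*Proof.* Since $P_m[u_{m-1}]=0$, we have $\lambda a+\mu b=0$. If $\mu/\lambda\le R$, then $|a|\le R|b|$, so $s=a$ and $W_m=P_m$, and (5) holds. Otherwise $|a|\ge R|b|$, which gives $R|b|\le|s|\le R|b|+(1+R)\eta$. As $sb\le0$,
$$\big|W_m[u_{m-1}]\big|=\frac{|s|-R|b|}{1+R}\le\eta.$$
This proves (5).

Call iteration $m$ *slow* if $|e_m|<\gamma/2$. The first iteration is not slow. We claim that after a slow iteration the same group is light and $|a|$ has decreased by at least $\Delta/2$.

Let $d=|a|-|s|$ and $e=e_m$. Let $a'$ and $b'$ be the edges of $u_m$ under $P_m$ within the light and heavy group. By (4),
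$$a'\ge\gamma-d,\qquad b'\ge\gamma,\qquad e=\lambda a'+\mu b'\ge\gamma-\lambda d.$$
In a slow iteration, therefore, $\lambda d>\gamma/2$. This implies $d>\gamma$ and
$$|b|\ge\mu|b|=\lambda|a|\ge\lambda d>\gamma/2.$$
Since $d>0$, the minimum in step 3 is its second term, and
$$d=|a|-R|b|-(1+R)\eta\le|a|-\Delta/2.\tag{8}$$

We also have $\gamma<d\le|a|-|b|=|a|(1-\lambda/\mu)$, so $\lambda/\mu<1-\gamma$. After the update, the ratio of the two masses is
$$\frac\lambda\mu\cdot\frac{1-ea'}{1-eb'}<(1-\gamma)\,\frac{1+\gamma/2}{1-\gamma/2}<1.$$
Thus the light group stays light.

Let $a''=(a'-e)/(1-ea')$ be the next value of $a$. From $b'>e$ we get $a'<e$, so $a''<0$. By (3), $a''\ge a'-2|e|>-d$. Hence $|a''|<d$, and (8) proves the claim.

As $|a|<1$, there cannot be $\lceil2/\Delta\rceil$ consecutive slow iterations. Since $\lceil2/\Delta\rceil\le3/\Delta$, at least $\lfloor\Delta M/3\rfloor$ iterations have $e_m^2\ge\gamma^2/4$. Now apply (2). ∎

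For $R=1$ and $\eta=0$, the algorithm is balanced, forgets the last member, and has a nonincreasing error bound which tends to zero exponentially. Its exponent is optimal up to a constant factor.

**Corollary 1.** *Let $0<\gamma\le1/80$. Consider $(R,\eta)$-boosters which output weighted votes and must succeed with probability at least $1/2$ against every γ-weak learner. The following hold with absolute constants.*

1. *For $0<\varepsilon\le10^{-18}$, the optimal number of iterations for reaching $\epsilon_f\le\varepsilon$ on all datasets is $\Theta\big(\log(1/\varepsilon)/(\gamma^2\Delta)\big)$.*
2. *For $n\ge K'\gamma^{-12}$, where $K'$ is an absolute constant, the optimal number for reaching $\epsilon_f=0$ on $\mathcal D_n$ is $\Theta\big(\log n/(\gamma^2\Delta)\big)$.*

*Proof.* Theorem 2 gives both upper bounds, because on $\mathcal D_n$ an error below $1/(4n)$ is zero.

In part 1, Theorem 1 requires $q\le\varepsilon$, and so $4000\gamma^2\Delta M\ge\frac12\ln(1/\varepsilon)$.

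In part 2, let $M=\lfloor\ln n/(32000\gamma^2\Delta)\rfloor$. We show that $M$ iterations are not enough, which is clear if $M=0$. Otherwise, $q\ge10^{-9}n^{-1/8}$ and $M\le\gamma^{-3}\ln n$, so
$$K(M/(\gamma q))^2\le10^{18}K\gamma^{-8}n^{1/4}\ln^2n\le n$$
when $K'$ is large enough. Theorem 1 then applies. ∎

### 3.2 Forgetting within each group

Say that a booster *forgets groupwise* if $W_m^g[u_{m-1}]=0$ for every group $g$ and every $m\ge2$. The last model then has error one half whatever the group masses are, and we place no condition on those masses.

The definitions of Section 1.1 also make sense for three groups of records with labels $z_i$, for example one treatment sample and two control samples. With a single group, groupwise forgetting is what AdaBoost does. The next theorem shows that a second group costs a factor of $1/\gamma$, and that a third rules out any convergence rate independent of the size of the data.

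**Theorem 3.** *Let $0<\gamma\le1/80$ and consider boosters which forget groupwise.*

1. *With two groups, the conclusion of Theorem 1 holds for these boosters with $\Delta=\gamma$. One of them is balanced and achieves $\epsilon_f\le\exp\big(-\frac{\gamma^2}{72}\lfloor\gamma M/5\rfloor\big)$ with every γ-weak learner.*
2. *With three groups, let $M\ge1$ and $n\ge K(10^6M/\gamma)^2$. There is a γ-weak learner on $\mathcal D_n$ such that, for every such booster, with probability at least $9/10$ every weighted vote of the first $M$ models has $\epsilon_f\ge10^{-6}$.*

The proof is given in Appendix C.

## 4 Conclusions

Balance and forgetting are compatible with exponential decrease of the training error, but not with AdaBoost's exponent. Table 1 lists the optimal rates. Its first two rows follow from [5, 13].

**Table 1.** Worst-case number of iterations for a weighted vote to reach training error ε with a γ-weak learner, for small γ and ε, up to constant factors.

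| Condition on the weights | Iterations |
|---|---|
| forgetting only | $\gamma^{-2}\log(1/\varepsilon)$ |
| balance only | $\gamma^{-2}\log(1/\varepsilon)$ |
| balance and forgetting | $\gamma^{-3}\log(1/\varepsilon)$ |
| imbalance at most $R$, forgetting within $\eta$ | $\gamma^{-2}\log(1/\varepsilon)\,/\min\{1,R(\gamma+\eta)\}$ |
| groupwise forgetting, two groups | $\gamma^{-3}\log(1/\varepsilon)$ |
| groupwise forgetting, three groups | not bounded in terms of γ and ε |

These results concern training error in the worst case, and we have not optimized the constants. The learner in the lower bounds remembers earlier calls and may return any function on the training set. We make no claim about test error, or about whether a particular base learner, such as an uplift tree, shows the same slowdown.

## Appendix A

*Proof of Lemma 1.* Let $k=\lceil8\gamma^{-2}\ln(60M)\rceil$, and let $U_{m,i}$ be independent and uniform on $[-1,1]$.

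In iteration $m$ the learner takes the move $\varphi_m$ chosen by the strategy. For a record $i$ of group $g$ it sets $u_m(i)=1$ if $U_{m,i}\le\varphi_m^g(u_{m-1}(i))$, and $u_m(i)=-1$ otherwise. In each group it then *overrides* $k+1$ values. The $k$ heaviest records receive $1$, and a lightest remaining record receives $-1$. Since the feature vectors are distinct, the result is a model.

Condition on the history and on $W_m$. The lightest record has weight at most $1/(2n)$ within its group. So by (6) the expected edge in each group is at least $2\gamma-1/n\ge3\gamma/2$. Records which are not overridden have weights at most $1/k$, so their squared weights sum to at most $1/k$. By Hoeffding's inequality, the edge in a given group is below γ with probability at most
$$\exp(-k\gamma^2/8)\le1/(60M).$$

If this happens, and also in any iteration after the $M$-th, the learner returns instead a model which errs only on one lightest record of each group. It is therefore always γ-weak. With probability at least $19/20$, this fallback is not used in the first $M$ iterations.

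For each fixed schedule and each record, run the same recursion with the same $U_{m,i}$ and without overrides. Call the result the *ideal trajectory* of the record. For a fixed schedule, the ideal trajectories in group $g$ are independent copies of $v^g$.

Call the $n$ records with a given group and a given value of $z_i$ a *cell*. Fix a schedule and a cell. Let $Z$ be the supremum, over $\alpha$, of the absolute difference between $\Pr(\alpha\cdot v^g<0)$ and the corresponding frequency among the cell's ideal trajectories. Homogeneous halfspaces in $\mathbb R^M$ have VC dimension $M$, so $\mathbb EZ\le K_0\sqrt{M/n}$ for an absolute constant $K_0$ [14, Theorem 8.3.23]. The bounded differences inequality [4, Theorem 6.2] gives
$$\Pr\big(Z>(K_0+2)\sqrt{M/n}\big)\le\exp(-8M).$$
There are at most $6\cdot4^M$ pairs of a schedule and a cell. So with probability at least $19/20$ we have $Z\le(K_0+2)\sqrt{M/n}$ for all of them, including the schedule actually produced.

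Assume both events, and consider a vote with coefficients $(\alpha_0,\alpha)$. If $\alpha=0$, its error is $1/2\ge q$. Otherwise scale it so that $\|\alpha\|=1$. Take the group supplied by the hypothesis, and a cell of that group in which $z_i\alpha_0\le0$. A record of this cell is misclassified whenever $\sum_m\alpha_mu_m(i)<0$.

A record that was never overridden follows its ideal trajectory, and at most $M(k+1)\le40M^2/\gamma^2$ records of the cell were overridden. The misclassified fraction of the cell is thus at least
$$10q-(K_0+2)\sqrt{\frac Mn}-\frac{40M^2}{\gamma^2n}\ge6q$$
when $K$ is large enough. The cell has weight at least $1/6$ in $\epsilon_f$. ∎

## Appendix B

*Proof of Lemma 2.* Let $\xi_m=v_m-\varphi_m(v_{m-1})$. These are martingale differences. Given the past, each lies in an interval of length 2 and has variance between $9/25$ and $1$. We have
$$v_m-\mathbb Ev_m=\rho_m(v_{m-1}-\mathbb Ev_{m-1})+\xi_m.$$
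Hence $X=\alpha\cdot(v-\mathbb Ev)$ equals $\sum_mt_m\xi_m$, where $t_M=\alpha_M$ and $t_m=\alpha_m+\rho_{m+1}t_{m+1}$. Put $\tau=\|t\|$. Then $1=\|\alpha\|\le\frac74\tau$, and
$$\tfrac9{25}\tau^2\le\mathbb EX^2\le\tau^2.$$

The Azuma–Hoeffding inequality gives $\Pr(|X|>x)\le2\exp(-x^2/(2\tau^2))$, and integrating gives $\mathbb EX^4\le16\tau^4$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{27}{500}\,\tau\ge\frac\tau{20}.$$
Since $\mathbb EX=0$, the variable $Y=\max\{-X,0\}$ has $\mathbb EY\ge\tau/40$ and $\mathbb EY^2\le\tau^2$. The Paley–Zygmund inequality yields $\Pr(Y\ge\tau/80)\ge1/6400$. Finally, $\tau/80\ge1/140$. ∎

## Appendix C

*Proof of Theorem 3.*

**Two groups, lower bound.** Use the strategy of Section 2.4 with $R=1$ and $\eta=0$. Condition (5) was used there only to bound $|s^T|$ at a drift. Now $s^T=s^C=0$, so the strategy is safe and the rest of the proof is unchanged.

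**Two groups, upper bound.** Modify Algorithm 1 so that both groups are tilted to edge zero and receive mass $\frac12$. Fix $m\ge2$. Let $\lambda^g$ be the group masses under $P_m$, and put
$$r^g=P_m^g[u_{m-1}],\qquad V_m=|r^T-r^C|<2.$$
Write $\bar g$ for the group other than $g$. From $\lambda^Tr^T+\lambda^Cr^C=0$ we get $|r^g|=\lambda^{\bar g}V_m$.

Let $x^g=P_m^g[u_m]$. By (4), $x^g\ge\gamma-\lambda^{\bar g}V_m$. Suppose that $|e_m|<\gamma/6$, and let $g$ be a group with the smaller $x^g$. Then
$$|x^T-x^C|=\frac{e_m-x^g}{\lambda^{\bar g}}\le V_m-\frac{\gamma-e_m}{\lambda^{\bar g}}\le V_m-\gamma+|e_m|.$$
By (3), the update moves both edges in the same direction, each by at most $2|e_m|$. Therefore
$$V_{m+1}\le V_m-\gamma+3|e_m|<V_m-\gamma/2.$$
Also $e_1\ge\gamma$. So among any $\lceil4/\gamma\rceil\le5/\gamma$ consecutive iterations, one has $|e_m|\ge\gamma/6$. The bound follows from (2).

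**Three groups.** Number the groups $0,1,2$. We use a single schedule. In the first iteration, $\varphi_1^g=24\gamma$ for all $g$. For $m\ge2$, the function $\varphi_m^g$ depends on $(m+g)\bmod3$ as follows.

| $(m+g)\bmod3$ | $\varphi_m^g(x)$ | target mean |
|---|---|---|
| 0 | $24\gamma$ | $24\gamma$ |
| 1 | $2\gamma-\frac34x$ | $-16\gamma$ |
| 2 | $4\gamma+\frac34x$ | $-8\gamma$ |

Under groupwise forgetting, the left side of (6) is the constant term of $\varphi_m^g$. The strategy is therefore safe.

Let $\tilde v^g$ be the chain of group $g$ with its first coordinate drawn with the target mean for $m=1$. Each function in the table maps the cyclically preceding target mean to its own. So $\tilde v^g$ has the target mean in every iteration. The three target means sum to zero, and hence $\sum_g\mathbb E\tilde v^g=0$.

For every unit vector $\alpha$, some group thus has $\alpha\cdot\mathbb E\tilde v^g\le0$. All transition functions are bounded by $\frac34+4\gamma\le\frac45$, so Lemma 2 gives $\Pr(\alpha\cdot\tilde v^g<0)\ge1/6400$. The density of the law of $\tilde v^g$ with respect to that of $v^g$ is at most $(1+16\gamma)/(1-24\gamma)\le2$. Consequently
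$$\Pr(\alpha\cdot v^g<0)\ge1/12800\ge10^{-5}.$$
Apply Lemma 1 with $q=10^{-6}$. ∎
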